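# Identifiability in Hyperspectral Super-Resolution: A Slab Deletion Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kanatsoulis, Fu, Sidiropoulos and Ma showed that coupled tensor factorization almost surely recovers a low-rank super-resolution image from its hyperspectral and multispectral observations. The difficulty of their theorem lies in a generic uniqueness result for tensors, which they import from algebraic geometry. We give a short proof that includes the uniqueness result. One sparse linear system shows that the Jacobian of the factorization has only the obvious null vectors, even after a slab of the tensor is deleted. Three applications of this fact then identify every term of any competing decomposition. The proof uses no induction on tensor sizes, weak defectivity, trisecant lemma or computer calculation. It covers the whole stated rank range, which exceeds that of the imported result, and it also handles an unknown spatial degradation.

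## I. Introduction

Hyperspectral super-resolution combines two views of one scene. A hyperspectral image (HSI) has many bands and few pixels, and a multispectral image (MSI) has many pixels and few bands. The goal is the super-resolution image (SRI), which has many of both. The main theorem of Kanatsoulis *et al.* [1, Theorem 3] says that the two views determine the SRI when it has a canonical polyadic decomposition (CPD) with random factors and not too many terms.

The proof in [1] has two steps. The CPD of the MSI is unique, which reveals the spatial factors. The spectral factor then solves a linear system given by the HSI. The second step is elementary, and we keep it. The first is a citation of Chiantini and Ottaviani [2], so a simpler proof has to simplify what that citation contains.

**Contributions:** We prove the required uniqueness directly. The main observation is that deleting a slab in each of two modes gives two expansions of any competing rank-one term. Their difference is a null vector of the Jacobian, and this forces the competing term to be a multiple of a true one. Global uniqueness thus reduces to a rank computation, which we do by hand for all sizes at once. Beyond linear algebra, we use two textbook facts: a nonzero polynomial vanishes only on a null set, and derivations extend to larger fields in characteristic zero.

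## II. Problem Statement and Background

For real matrices $A,B,C$ with columns $a_f,b_f,c_f$, write
$$[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f,$$
where $\circ$ is the outer product. The model of [1] for the SRI, HSI and MSI is
$$\underline Y_S=[\![A,B,C]\!],\qquad \underline Y_H=[\![P_1A,P_2B,C]\!],\qquad \underline Y_M=[\![A,B,P_MC]\!]. \tag{1}$$
The factors $A\in\mathbb R^{I_M\times F}$, $B\in\mathbb R^{J_M\times F}$ and $C\in\mathbb R^{K_H\times F}$ have a joint density. The degradation matrices $P_1\in\mathbb R^{I_H\times I_M}$, $P_2\in\mathbb R^{J_H\times J_M}$ and $P_M\in\mathbb R^{K_M\times K_H}$ are fixed and have full row rank.

We take $I_M\ge J_M\ge K_M\ge2$. That the MSI has at least two bands is implicit in [1], and the theorem is false without it (Appendix C). The claim of [1, Theorem 3] is that coupled least-squares fitting recovers $\underline Y_S$ almost surely when
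$$F\le\min\{2^{\lfloor\log_2(J_MK_M)\rfloor-2},\ I_HJ_H\}. \tag{2}$$

### A. Geometry-based Approaches

Consider an $I\times J\times K$ tensor with $I\ge J\ge K$. Condition (2) calls for uniqueness with up to $JK/4$ terms. Kruskal's theorem [3] and the conditions of Domanov and De Lathauwer [4] do not reach this far, since for cubic tensors their bounds are linear in the side length.

The proofs of quadratic bounds that we know are geometric. Chiantini and Ottaviani [2] obtain $F\le2^{\lfloor\log_2J\rfloor+\lfloor\log_2K\rfloor-2}$. They combine Terracini's lemma [5] with several inductions on a four-parameter form of weak defectivity.

The closest argument to ours is that of Bocci, Chiantini and Ottaviani [6, Theorem 6.1], which extends work of Strassen [7]. They split off one slab, construct a special tangent linear space, and invoke a generalized trisecant lemma [8]. Over $\mathbb C$ and for $K\ge4$, they obtain $F\le IJK/(I+J+K-2)-I$. We borrow the idea of splitting off a slab. Our use of a second slab is what removes the trisecant lemma.

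Casarotti and Mella [9] and Massarenti and Mella [10] deduce uniqueness from Jacobian rank conditions with additional terms. Their results hold for general varieties and rest on an analysis of contact loci. The rank condition must be proved separately.

### B. Challenges

Neither of the two explicit bounds above contains (2). The bound of [2] rounds the two logarithms separately. For $J_M=96$ and $K_M=6$ it allows 64 terms, while (2) allows up to 128, so the citation in [1] leaves part of the stated range unproved. The bound of [6] is better than ours for large, nearly cubic tensors, but for size $8\times8\times8$ it allows 15 terms where (2) needs 16. The argument below treats all sizes alike.

## III. Tensor Algebra Preliminaries

A *slab* of a tensor is obtained by fixing one index, and the *fiber* $(i,j)$ by fixing the first two. We write $e_i$ for the $i$th coordinate vector.

A finite list of reals is *generic* if no nonzero polynomial with rational coefficients vanishes on it. Sublists of a generic list are generic. We use two further properties.

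**(G1)** *If $\theta$ has a density and $Q$ is a fixed surjective linear map, then $Q\theta$ is almost surely generic.* Indeed, there are countably many nonzero rational polynomials $p$, and each $p(Q\theta)$ is a nonzero polynomial in $\theta$.

**(G2)** *A matrix whose entries are rational polynomials in $\theta$ attains its maximum rank at every generic $\theta$.* Indeed, a minor that vanishes there vanishes identically.

The Jacobian of $[\![\cdot,\cdot,\cdot]\!]$ at $(A,B,C)$ is the linear map
$$L(X,Y,Z)=\sum_{f=1}^F\big(x_f\circ b_f\circ c_f+a_f\circ y_f\circ c_f+a_f\circ b_f\circ z_f\big). \tag{3}$$
Its *trivial* null vectors are those of the form
$$(x_f,y_f,z_f)=(\alpha_fa_f,\ \beta_fb_f,\ \gamma_fc_f),\qquad \alpha_f+\beta_f+\gamma_f=0\quad\text{for all } f.$$
They form a space of dimension $2F$ when no factor has a zero column.

The first lemma is a form of Terracini's lemma [5]. Generic points are used in a similar way in rigidity theory [11].

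**Lemma 1** *If $(A,B,C)$ is generic and $[\![A',B',C']\!]=[\![A,B,C]\!]$, both with $F$ terms, then the Jacobians at the two triples have the same range.*

*Proof:* Write the equality as $\Phi(\theta)=\Phi(\theta')$, with Jacobians $L$ and $L'$. Since $\theta$ is generic, $\mathbb Q(\theta)$ is a field of rational functions. On it, $\partial/\partial\theta_i$ is a derivation, that is, an additive map obeying the product rule.

In characteristic zero, a derivation of a field extends to any finitely generated extension [12, Ch. VIII, §5]. (Adjoin one element $t$ at a time. Set $Dt=0$ if $t$ is transcendental, and otherwise obtain $Dt$ by differentiating its minimal equation.) So extend $\partial/\partial\theta_i$ to a derivation $D$ of $\mathbb Q(\theta,\theta')\subset\mathbb R$.

Applying $D$ to $\Phi(\theta)=\Phi(\theta')$ gives $Le_i=L'(D\theta')$. As $i$ is arbitrary, $\operatorname{range}L\subseteq\operatorname{range}L'$. By (G2), $\operatorname{rank}L\ge\operatorname{rank}L'$, so the ranges are equal. ∎

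## IV. Uniqueness by Slab Deletion

In this section $A,B,C$ have $I,J,K$ rows, respectively, and $F$ columns. We first compute the null space of the Jacobian. Splitting one mode into blocks is a standard device for this purpose [7], [13]. Here a single split suffices, because each block can be solved explicitly.

**Lemma 2** *Let $m\ge g\ge1$ be integers with $I,J\ge m+g-1$, $K\ge2g$ and $F\le gm$. At a generic $(A,B,C)$, every null vector of $L$ is trivial.*

*Proof:* By (G2), it suffices to find one triple with nonzero columns at which all null vectors are trivial. This property survives discarding terms, so assume $F=gm$.

Divide the terms into groups $G_1,\dots,G_g$ of size $m$. Split $\mathbb R^K$ into coordinate subspaces $V_1,\dots,V_g$ of dimension at least two. Choose the $c_f$ with $f\in G_s$ to be nonzero, pairwise nonparallel rational vectors in $V_s$. Then $L(X,Y,Z)=0$ separates into $g$ systems with disjoint sets of unknowns. The $s$th system is
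$$\sum_{f\in G_s}(x_f\circ b_f+a_f\circ y_f)\circ c_f+\sum_{f=1}^F a_f\circ b_f\circ w_f=0, \tag{4}$$
where $w_f$ is the component of $z_f$ in $V_s$.

It is enough to find, for each $s$ separately, a pair $(A,B)$ for which (4) has nullity at most $2m$. By (G2), a generic pair then does this for all $s$ at once, and $L$ has nullity at most $2gm=2F$.

Fix $s$. Label the terms in $G_s$ by $i=1,\dots,m$. Label the other $m(g-1)$ terms by the pairs $(i,t)$ with $1\le i\le m<t\le m+g-1$. Let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,m\}$. If there are any pairs, then $m\ge g\ge2$, so $i^+\ne i$. Take
$$a_i=e_i,\quad b_i=e_i,\qquad a_{it}=e_i+e_t,\quad b_{it}=e_{i^+}+e_t.$$
The fibers $(i,t)$ and $(t,i^+)$ of (4) read
$$y_i(t)\,c_i+w_{it}=0,\qquad x_{i^+}(t)\,c_{i^+}+w_{it}=0.$$
Since $c_i$ and $c_{i^+}$ are not parallel, every $w_{it}$ is zero.

Each fiber $(p,q)$ with $p\ne q$ now reads
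$$x_q(p)\,c_q+y_p(q)\,c_p=0,$$
where a summand is absent if its subscript exceeds $m$. Hence $x_i$ and $y_i$ are multiples of $e_i$. Finally, the fiber $(i,i)$ gives $w_i=-(x_i(i)+y_i(i))c_i$. A solution is therefore determined by the $2m$ numbers $x_i(i),y_i(i)$. ∎

For $J\ge K\ge2$, define
$$\rho(J,K)=\lfloor K/2\rfloor\,\big(J-\lfloor K/2\rfloor\big).$$
The difference $\rho(J,K)-JK/4$ increases with $J$, and at $J=K$ it is $0$ or $-1/4$. Since $\rho$ is an integer,
$$\rho(J,K)\ge\lfloor JK/4\rfloor. \tag{5}$$

**Lemma 3** *Let $I\ge J\ge K\ge2$ and $F\le\rho(J,K)$, and let $(A,B,C)$ be generic. Then every $F$-term decomposition of $[\![A,B,C]\!]$ consists of the terms $a_f\circ b_f\circ c_f$, in some order.*

*Proof:* Put $g=\lfloor K/2\rfloor$ and $m=J-g$, so that $m\ge g$ and $m+g-1=J-1$. Thus Lemma 2 applies to $(A,B,C)$, and it still applies after the last row of $A$ or of $B$ is deleted.

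Let $a\circ b\circ c$ be a nonzero term of another decomposition. The tensor $e_I\circ b\circ c$ lies in the range of that decomposition's Jacobian. By Lemma 1,
$$e_I\circ b\circ c=L(X,Y,Z)$$
for some $X,Y,Z$. Delete the slab with first index $I$. The left side becomes zero, so Lemma 2 makes every $y_f$ a multiple of $b_f$ and every $z_f$ a multiple of $c_f$. By (3), the deleted slab then reads
$$b\circ c=\sum_f u_f\,b_f\circ c_f$$
for some scalars $u_f$. The same argument in the second mode, starting from $a\circ e_J\circ c$, gives $a\circ c=\sum_f v_f\,a_f\circ c_f$. We now have two expansions of one tensor:
$$\sum_f(u_fa)\circ b_f\circ c_f\;=\;a\circ b\circ c\;=\;\sum_f a_f\circ(v_fb)\circ c_f. \tag{6}$$

Hence $(x_f,y_f,z_f)=(u_fa,-v_fb,0)$ defines a null vector of $L$. By Lemma 2, $u_fa$ is a multiple of $a_f$ for every $f$. No two columns of the generic matrix $A$ are parallel, so only one $u_f$ is nonzero. By (6), $a\circ b\circ c$ is a multiple of the corresponding true term.

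The true terms are linearly independent, because a relation among them would give a nontrivial null vector $(\alpha_fa_f,0,0)$. So each of the $F$ true terms has a nonzero multiple among the $F$ competing terms. It then has exactly one, and its coefficient is one. ∎

## V. Identifiability of the Super-Resolution Image

### A. When the Degradation Operators Are Known

For a fixed $\lambda>0$, the estimator of [1] solves
$$\min_{A',B',C'}\ \big\|\underline Y_H-[\![P_1A',P_2B',C']\!]\big\|^2+\lambda\big\|\underline Y_M-[\![A',B',P_MC']\!]\big\|^2, \tag{7}$$
with Frobenius norms and factors of $F$ columns.

**Theorem 1** *In the model of Section II, suppose that*
$$F\le\min\{\rho(J_M,K_M),\ I_HJ_H\}.$$
*Then, almost surely, every minimizer $(A^\star,B^\star,C^\star)$ of (7) satisfies $[\![A^\star,B^\star,C^\star]\!]=\underline Y_S$.*

Appendix A gives the proof. The power of two in (2) is at most $J_MK_M/4$. By (5), Theorem 1 therefore contains [1, Theorem 3].

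### B. When the Spatial Degradation Is Unknown

The blind estimator of [1] replaces $P_1A'$ and $P_2B'$ in (7) by free matrices $\tilde A$ and $\tilde B$.

**Theorem 2** *In the model of Section II, suppose that $I_H\ge J_H\ge2$ and*
$$4F\le\min\{J_MK_M,\ J_HK_H,\ I_HJ_H\}.$$
*Then, almost surely, every minimizer of the blind problem satisfies $[\![A^\star,B^\star,C^\star]\!]=\underline Y_S$.*

Appendix B gives the proof. This is [1, Theorem 4] without the rounding to powers of two, subject to two corrections. We exclude $J_H=1$, and we read the hypothesis $J_H<K_H$ of its second case as $I_H<K_H$, the complement of its first case. Appendix C shows that both corrections are needed.

For a numerical comparison, take the example in [1], with an MSI of size $600\times520\times8$ and an HSI of size $150\times130\times180$. Condition (2) allows $F\le1024$, and Theorem 1 allows $F\le2064$.

## VI. Conclusion

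The recovery guarantee for coupled tensor factorization follows from the sparse system (4) and the identity (6). The system shows that the factorization has only trivial infinitesimal ambiguities, with one slab to spare in each spatial mode. The identity turns those spare slabs into global uniqueness.

## Appendix A: Proof of Theorem 1

By (G1), each of the lists $(A,B,P_MC)$ and $(P_1A,P_2B)$ is almost surely generic. The true factors have zero cost, so any minimizer fits both images exactly.

By Lemma 3 applied to the MSI, each $a_f^\star\circ b_f^\star$ is a multiple of some $a_h\circ b_h$. Therefore
$$[\![A^\star,B^\star,C^\star]\!]-\underline Y_S=[\![A,B,E]\!]$$
for some matrix $E$. Apply $P_1$ and $P_2$ in the spatial modes. The exact fit to the HSI gives $[\![P_1A,P_2B,E]\!]=0$.

Since $F\le I_HJ_H$, there are $F$ linearly independent $I_H\times J_H$ matrices of the form $e_i\circ e_j$. By (G2), the matrices $P_1a_f\circ P_2b_f$ are linearly independent too. Hence $E=0$. ∎

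## Appendix B: Proof of Theorem 2

Any minimizer again fits both images exactly. The two smallest dimensions of the HSI have product $J_H\min\{I_H,K_H\}\ge4F$. By (G1) and (5), Lemma 3 almost surely applies to both images, after ordering the modes.

By uniqueness for the MSI, we may permute and rescale the columns of the minimizer so that $A^\star=A$, $B^\star=B$ and $P_MC^\star=P_MC$. With compensating changes in $\tilde A^\star$ and $\tilde B^\star$, this alters neither the fits nor the reconstruction.

By uniqueness for the HSI, each $c_f^\star$ equals $\mu c_h$ for some $\mu$ and $h$. Then $P_Mc_f=\mu P_Mc_h$. The generic matrix $P_MC$ has at least two rows, so its columns are nonzero and pairwise nonparallel. Thus $h=f$ and $\mu=1$, which gives $C^\star=C$. ∎

## Appendix C: Degenerate Cases

These examples, all with generic factors, explain our reading of the hypotheses in [1]. The proofs above do not use them.

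*1) One multispectral band:* If $K_M=F=1$, Appendix A still works, since a nonzero rank-one matrix determines its factors up to scale. With two terms, recovery can fail. Take $I_M=J_M=8$, $F=K_H=2$, $P_1=[e_1,e_2]^T$, $P_2=e_1^T$ and $P_M=[1,0]$, so that (2) holds.

The two bands of the SRI are $AW$ and $AGW$, where $W$ has full row rank and $G$ is diagonal with distinct diagonal entries. Choose a small $2\times2$ matrix $E\ne0$ with $EWe_1=0$. Then $G+E$ is diagonalizable over $\mathbb R$, so the tensor with bands $AW$ and $A(G+E)W$ has a two-term decomposition. It yields the same HSI and MSI, yet $AEW\ne0$.

*2) The blind problem with $J_H=1$:* Suppose $K_M<F\le K_H$. Replace $C$ by $C+CE$, where $E\ne0$ is small and $P_MCE=0$. The MSI is unchanged. So is the column space of $C$, and hence some $\tilde A$ fits the HSI. The SRI changes whenever the matrices $a_f\circ b_f$ are linearly independent.

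*3) The second case of [1, Theorem 4] as printed:* Its hypotheses allow $I_M=J_M=I_H=16$, $J_H=K_M=2$, $K_H=3$ and $F=6$. The matrices $P_2b_f\circ c_f$ then form a basis of $\mathbb R^{2\times3}$. They remain a basis when $C$ is replaced by a nearby $C'\ne C$ with $P_MC'=P_MC$. So some $\tilde A$ fits the HSI exactly and the MSI is unchanged, but $[\![A,B,C']\!]\ne\underline Y_S$.
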